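# A (2.3 + ε)-Approximation Algorithm for the Prize-Collecting τ-Color and Matroid Median Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *prize-collecting τ-color median* problem, each facility has one of τ colors, and each color has a budget on the number of opened facilities. Every client pays the smaller of its penalty and its distance to the opened facilities. Zhang, Guo, and Huang gave a $(4\tau+1+\epsilon)$-approximation for constant τ, which is $9+\epsilon$ for the red-blue case. We give a deterministic $(2.3+\epsilon)$-approximation whose running time is polynomial in the input size and $1/\epsilon$, with τ part of the input. The guarantee holds for an arbitrary matroid constraint with opening costs, and is relative to the natural LP relaxation. It also improves the ratios $5+\epsilon$ and $7.081$ known for red-blue median and matroid median without penalties. The algorithm is an ascending auction in which each client derives its bidding rule from its own fractional assignment.

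**Keywords:** Clustering · Approximation · Matroid · Auction · LP-rounding

## 1 Introduction

The $k$-median problem asks for $k$ facilities that minimize the total distance from a set of clients. When the facilities come in several types, it is natural to give each type its own budget. Two types give the *red-blue median* problem of Hajiaghayi *et al.* [10], for which Friggstad and Zhang [7] obtained a $(5+\epsilon)$-approximation. Any number of types is captured by the *matroid median* problem, where the opened facilities must be independent in a matroid. Its ratio was reduced from 16 [13] to 8 [16], and then to 7.081 [14].

In the *prize-collecting* versions, a client may pay a penalty instead of being connected [5]. For prize-collecting matroid median, Krishnaswamy *et al.* [13] gave a ratio of 360, which Swamy [16] reduced to 24. The work closest to this paper is that of Zhang, Guo, and Huang [17]. They showed that local search gives a $(4\tau+1+\epsilon)$-approximation for τ colors when τ is a constant.

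Much smaller ratios are now known in two related settings. For plain $k$-median, the ratio fell to $2+\epsilon$ [6,3], to 1.95 [2], and to $1+2/\mathrm e+\epsilon$ [15]. For matroid median, Inamdar [11] obtained $1+2/\mathrm e+\epsilon$ in time exponential in the rank. The latter paper, from January 2027, still lists 7.081 as the polynomial-time ratio.

Each of the usual techniques meets a difficulty when one aims at such ratios with many budgets.

1) Local search with swaps of constant size has locality gap at least 5 already for two colors [7]. It gives no constant ratio when the number of colors is unbounded [13].

2) The LP-rounding algorithms [13,14,16] reduce the instance to an integral polytope by serving clients through representatives. The detours are expensive, and more so when a representative can be penalized.

3) Greedy dual-fitting algorithms [12,6,2] have small ratios when the facility prices are fixed. One budget requires the search for one price. A matroid requires many prices, and these must be compatible with the solution that the greedy algorithm builds.

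### 1.1 Our Results

We let the prices rise while a greedy algorithm is running. Write $LP=F^*+C^*$ for the optimum of the natural relaxation (Sect. 2). Here $F^*$ is the opening cost of an optimal fractional solution, and $C^*$ is its connection and penalty cost.

**Theorem 1.** *For any $0<\epsilon\le 1/2$, there is a deterministic algorithm for the prize-collecting matroid median problem that returns a feasible solution of cost at most $F^*+2.3\,C^*+\epsilon\, LP$. Its running time is polynomial in the input size and $1/\epsilon$.*

Color budgets form a partition matroid, so we get the following.

**Theorem 2.** *For any $\epsilon>0$, the prize-collecting τ-color median problem has a deterministic $(2.3+\epsilon)$-approximation algorithm that runs in polynomial time, even if τ is part of the input.*

The table compares this with the best earlier polynomial-time ratios that we know of.

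| Problem | Earlier ratio | This paper |
|---|---|---|
| Prize-collecting red-blue median | $9+\epsilon$ [17] | $2.3+\epsilon$ |
| Prize-collecting τ-color median, constant τ | $\min\{4\tau+1+\epsilon,\,24\}$ [17,16] | $2.3+\epsilon$ |
| Prize-collecting matroid median | 24 [16] | $2.3+\epsilon$ |
| Red-blue median | $5+\epsilon$ [7] | $2.3+\epsilon$ |
| Matroid median | 7.081 [14] | $2.3+\epsilon$ |

Letting $\epsilon\to0$ shows that the integrality gap of the relaxation is at most 2.3. The standard star example for $k$-median shows that it is at least 2. We do not claim that 2.3 is tight.

### 1.2 Our Techniques

Clients bid for facilities, and a facility is opened when the bids cover its opening cost and its price. If this creates a circuit, the cheapest facility of the circuit is closed and its price is raised. At the end, the total price of the opened facilities is at least that of the fractional solution, up to a small error. The prices therefore cancel in the analysis.

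The difficulty is that a bid may have been low because of a facility that was later closed. For each facility, we examine the bids at a random moment of the execution (Sect. 3.1). A client is charged only for facilities that remain open (Sect. 3.2). The triangle inequality then arranges the unfavorable moments in a ladder, which limits their probability (Sect. 3.3).

The main idea is to give each client its own bidding rule, obtained by averaging over the distances in its LP assignment. The guarantee for a client becomes a quadratic form in that assignment. Some entries of the form can be negative, but the form is bounded below by a perfect square (Sect. 3.4).

Several ingredients come from earlier work. Raising a common clock until a facility is paid for is the greedy method of Jain *et al.* [12]. Bids that discount the distance by a factor larger than 1 appear in [6], and general bidding functions are studied by Buhai *et al.* [2]. Small price increments go back to assignment auctions [1], and ascending processes in which buyers keep their items until outbid are used by Fu *et al.* [8]. Removing the lightest element of a circuit, with weights fixed at insertion, is familiar from streaming submodular maximization [4]. Our use of pairs of a client's fractional facilities was suggested by the analysis of Byrka *et al.* [3].

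## 2 Preliminaries

We write $a^+=\max\{a,0\}$ and $\gamma=2.3$. The distance to the empty set is $\infty$.

**Definition 1 (prize-collecting matroid median).** *We are given clients $\mathcal C$ and facilities $\mathcal F$ in a metric space, penalties $p(j)\ge0$, opening costs $f_i\ge0$, and an independence oracle for a matroid on $\mathcal F$. The goal is to find an independent set $\mathcal S$ that minimizes*
$$\Phi(\mathcal S)=\sum_{i\in\mathcal S}f_i+\sum_{j\in\mathcal C}\min\{\operatorname{dist}(j,\mathcal S),p(j)\}.$$

The natural relaxation has nonnegative variables $y_i$, $\lambda_{ij}$, and $\lambda_{\bot j}$, where $\bot$ stands for the penalty:
$$\min\ \sum_i f_iy_i+\sum_j\Big(p(j)\lambda_{\bot j}+\sum_i\operatorname{dist}(i,j)\lambda_{ij}\Big)$$
$$\text{s.t.}\quad \lambda_{\bot j}+\sum_i\lambda_{ij}=1,\qquad \lambda_{ij}\le y_i,\qquad y(A)\le\operatorname{rank}(A)\quad\forall A\subseteq\mathcal F.$$
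It can be solved in polynomial time [9]. Fix an optimal solution.

Let $U=LP$ if $LP>0$. Otherwise, let $U$ be the smallest positive distance, penalty, or opening cost (or 1 if there is none). Define $\pi_j=\min\{p(j),3U\}$ and $\eta=\epsilon U/|\mathcal F|$.

The *options* of client $j$ are the elements of $\mathcal F\cup\{\bot\}$. Their *lengths* are $d_{ij}=\operatorname{dist}(i,j)$ and $d_{\bot j}=\pi_j$. Let $X_j$ be the length of a random option, where option $i$ has probability $\lambda_{ij}$. Then $\sum_j\mathbb E X_j\le C^*$.

**Definition 2 (bids).** *For $z,x,e\ge0$, let*
$$g(z,x,e)=\Big(\min\Big\{x,\ 10(z-2x),\ x\Big(\frac34\cdot\frac{z-e}{x+e}-1\Big)\Big\}\Big)^+,$$
*with $g=0$ if $x=0$, and let*
$$\varphi(z,x,e)=\max\big\{\min\{z,\gamma e\}-x,\ \ (z-2x)^++g(z,x,e)\big\}.$$
*At level $z$, client $j$ bids $b_j(z,x)=\mathbb E\,\varphi(z,x,X_j)$ for a facility at distance $x$.*

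As a function of $z$, $\varphi$ is continuous, nondecreasing, and piecewise linear with $O(1)$ pieces. It is homogeneous of degree one in $(z,x,e)$, and
$$(z-2x)^+\le\varphi(z,x,e)\le(z-x)^+. \tag{1}$$

Given the current open set $\mathcal S$, the total bid for facility $i$ at clock value $t$ is
$$\operatorname{bid}(i,t)=\sum_{j\in\mathcal C}b_j\big(\min\{t,\pi_j,\operatorname{dist}(j,\mathcal S)\},\,d_{ij}\big).$$

> **Algorithm 1:** Auction for the prize-collecting matroid median problem
>
> **Input:** An instance and $\epsilon\in(0,1/2]$;
> **Output:** An independent set $\mathcal S$;
>
> 1. Solve the relaxation, set $\mathcal S\Leftarrow\emptyset$, and set the price $q_i\Leftarrow0$ for each $i\in\mathcal F$;
> 2. **while** $\operatorname{bid}(i,t)\ge f_i+q_i$ for some $i\notin\mathcal S$ and $t\in[0,3U]$ **do**
> 3. &emsp; Choose such a pair $(i,t)$ with the smallest $t$, and add $i$ to $\mathcal S$;
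> 4. &emsp; **if** $\mathcal S$ contains a circuit **then**
> 5. &emsp;&emsp; Remove from $\mathcal S$ an element $u$ of minimum price in the circuit (possibly $u=i$);
> 6. &emsp;&emsp; $q_u\Leftarrow q_u+\eta$;
> 7. **return** $\mathcal S$.

**Proposition 1.** *Algorithm 1 runs in time polynomial in the input size and $1/\epsilon$. Its output is independent, and the final prices satisfy*
$$\sum_{i\in\mathcal F}y_iq_i\le\sum_{i\in\mathcal S}q_i+\epsilon U.$$

*Proof.* Adding an element to an independent set creates at most one circuit, so $\mathcal S$ is independent after each iteration.

Total bids are at most $3U|\mathcal C|$, and the price of a facility rises by $\eta$ between two of its openings. Hence there are $O(|\mathcal C||\mathcal F|^2/\epsilon)$ iterations. Each of them solves one piecewise linear inequality with polynomially many pieces per facility.

For an integer $\ell\ge1$, let $\mathcal S_\ell=\{i\in\mathcal S:q_i\ge\ell\eta\}$. The span of $\mathcal S_\ell$ never shrinks. Indeed, if step 5 removes $u\in\mathcal S_\ell$, then the rest of the circuit lies in $\mathcal S_\ell$ and spans $u$. A facility with final price at least $(\ell+1)\eta$ once belonged to $\mathcal S_\ell$, so it is spanned by the final $\mathcal S_\ell$. The rank constraints give
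$$y(\{i:q_i\ge(\ell+1)\eta\})\le|\mathcal S_\ell|.$$
Summing over $\ell\ge1$ yields $\sum_iy_i(q_i-\eta)^+\le\sum_{i\in\mathcal S}q_i$. Finally, $\eta\sum_iy_i\le\epsilon U$. □

## 3 Analysis

From now on, $\mathcal S=\{s_1,\dots,s_m\}$ is the output, ordered by the time of last opening, and $q$ is the final price vector.

For $k\le m$, *moment* $k$ is the iteration in which $s_k$ was last opened. Let $t_k$ be its clock value, and let $\mathcal S^k$ be the open set at its start. Moment $m+1$ is the termination, with $t_{m+1}=3U$ and $\mathcal S^{m+1}=\mathcal S$. Note that $s_l\in\mathcal S^k$ for $l<k$.

The level of client $j$ at moment $k$ is $z_{jk}=\min\{t_k,\pi_j,\operatorname{dist}(j,\mathcal S^k)\}$. Let $D_j=z_{j,m+1}=\min\{\pi_j,\operatorname{dist}(j,\mathcal S)\}$.

Bids are continuous in $t$ and vanish at $t=0$. By (1), open facilities receive zero bids. Prices never fall, and they do not change while a facility is open. The choice of the smallest $t$ and the stopping condition therefore give
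$$\sum_jb_j(z_{jk},d_{s_kj})=f_{s_k}+q_{s_k}\qquad(k\le m), \tag{2}$$
$$\sum_jb_j(z_{jk},d_{ij})\le f_i+q_i\qquad(i\in\mathcal F,\ k\le m+1). \tag{3}$$

### 3.1 A Random Moment for Each Facility

Define the nondecreasing function
$$\sigma(\rho)=\begin{cases}0,&\rho\le1.07,\\ \min\{1,\ \rho-1.07,\ 1.1\ln\rho\},&\rho>1.07.\end{cases}$$
We use the conventions $r/0=\infty$ for $r>0$, $0/0=0$, and $\sigma(\infty)=1$.

Fix a facility $i$. Let $r_k=\min\{t_k,\operatorname{dist}(i,\mathcal S^k)\}$ and $a_k=\operatorname{dist}(i,s_k)$. The inclusion $s_l\in\mathcal S^k$ and the triangle inequality give
$$r_k\le a_l\quad(l<k),\qquad \min\{\pi_j,r_k-d_{ij}\}\le z_{jk}\le r_k+d_{ij}. \tag{4}$$
Let $K_i$ be a random moment that equals $k\le m$ with probability
$$\mu_k=\min\Big\{\sigma(r_k/a_k),\ 1-\sum_{l<k}\mu_l\Big\},$$
and equals $m+1$ with the remaining probability. This distribution is the same for all clients. Put $Z_{ij}=z_{j,K_i}$ and $Z_{\bot j}=0$.

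Now fix a client $j$, and let $x_l=d_{s_lj}$. Its *critical moment* is the first $k\le m$ with $z_{jk}>2x_k$. We then set $\theta=z_{jk}$ and $x=x_k$. If there is no such moment, we set $k=m+1$, $\theta=D_j$, and $x=0$.

An option of length $d$ is *active* if $\theta>\gamma d$. Since $\theta\le\pi_j$, the option $\bot$ is not active.

**Definition 3 (ladder variable).** *Let $\theta>\gamma d\ge0$. Take rungs $\theta-d=v_0\le v_1\le\dots\le v_n$ and probabilities $\omega_l\le\sigma(v_l/v_{l-1})$ with sum at most 1. A $(\theta,d)$-ladder variable equals $\min\{\theta,v_l-d\}$ with probability $\omega_l$ for each $1\le l\le n$, and equals $\theta$ with the remaining probability.*

**Proposition 2.** *Each active option $i$ of length $d$ satisfies one of the following.*

- *$k\le m$ and $\Pr[K_i=k]\ge\sigma\big(\frac{\theta-d}{x+d}\big)$. In this case we call $i$ secure.*
- *$i$ is not secure, and $Z_{ij}$ is bounded below by a $(\theta,d)$-ladder variable. In this case we call $i$ exposed.*

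*Proof.* By (4), $r_k\ge\theta-d>0$. If $k\le m$, then $a_k\le x+d$. So $i$ is secure whenever $k\le m$ and $\mu_k=\sigma(r_k/a_k)$. If $i$ is not secure, it follows that $K_i\le k$ with probability 1.

List the moments $l<k$ with $\mu_l>0$ in reverse order of time, and take their values $r_l$ as the rungs after $v_0=\theta-d$. Each has $r_l>a_l$, and by (4), $a_l$ is at least the preceding rung. So the rungs increase, and $\mu_l\le\sigma(r_l/a_l)$ is an allowed probability. At such a moment, $z_{jl}\ge\min\{\theta,r_l-d\}$ by (4) and $\theta\le\pi_j$. At moment $k$ the level is $\theta$. □

### 3.2 An Upper Bound on the Expense of a Client

For the fixed client and any $e\ge0$, let
$$\alpha(e)=D_j+\sum_{l\le m}\varphi(z_{jl},x_l,e).$$
Thus $\mathbb E\,\alpha(X_j)$ is $D_j$ plus the client's payments in (2).

**Lemma 1.** *For each $e\ge0$, we have $\alpha(e)\le\max\{\gamma e,\ \theta-x+g(\theta,x,e)\}\le\max\{\gamma e,\theta\}$.*

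*Proof.* The second inequality holds since $g\le x$. If all terms of the sum vanish, then $k=m+1$ by (1), and $\alpha(e)=\theta$ with $x=0$.

Otherwise, let $l$ be the index of the first positive term. For $l'>l$, the level $z_{jl'}$ is at most $\min\{x_l,\dots,x_{l'-1}\}$. By (1), term $l'$ is at most the decrease of this running minimum when $x_{l'}$ is included. Also, $D_j$ is at most the final minimum. Telescoping gives
$$\alpha(e)\le x_l+\varphi(z_{jl},x_l,e).$$
If the first expression in the definition of $\varphi$ attains the maximum, this is at most $\gamma e$. Otherwise, the second expression is positive, so $z_{jl}>2x_l$. No earlier moment has this property, by (1). Hence $l=k$, and the bound equals $\theta-x+g(\theta,x,e)$. □

The next lemma shows that a secure option recovers this expense at the critical moment alone.

**Lemma 2.** *Let $x,d\ge0$, $\theta>\max\{2x,\gamma d\}$, and $\rho=\frac{\theta-d}{x+d}$. Then*
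$$\theta-x+g(\theta,x,d)\le\gamma d+\sigma(\rho)(\theta-2d).$$

*Proof.* The case $x=d=0$ is immediate. Otherwise, scale so that $x+d=1$ and $\theta=\rho+d$. Writing $\sigma=\sigma(\rho)$, we must show that $\Delta\ge g(\theta,x,d)$, where
$$\Delta=\sigma(\rho)\,(\rho-d)-\rho+1+0.3d=x\Delta_1+d\Delta_0,$$
$$\Delta_1=1-\rho+\rho\sigma,\qquad \Delta_0=0.3-(\rho-1)(1-\sigma).$$

Suppose that $\rho\ge4/3$. It suffices to show $\Delta_0\ge0$ and $\Delta_1\ge\min\{1,3\rho/4-1\}$.

- If $\sigma=1$, both are clear.
- If $\sigma=\rho-1.07$, then $(\rho-1)(2.07-\rho)\le0.535^2<0.3$. Moreover, $\Delta_1-(3\rho/4-1)=\rho^2-2.82\rho+2>0$.
- If $\sigma=1.1\ln\rho$, use $\ln\rho\ge\ln\frac53+1-\frac5{3\rho}$ to get $1-\sigma\le\frac{11}{6\rho}-0.66$. By AM–GM, $(\rho-1)(1-\sigma)\le\frac{11}6+0.66-2.2<0.3$. Moreover,
$$\Delta_1-(3\rho/4-1)=1.1\rho\ln\rho-1.75\rho+2\ge2-1.1\exp(13/22)>0.$$

Suppose that $\rho<4/3$, so that $g(\theta,x,d)=0$. If $\rho\le1$, then $\Delta=1-\rho+0.3d\ge0$. On $[1,4/3]$ we have $\sigma\ge\rho-1.07$, by concavity of the logarithm and the values at the endpoints. Also, $\theta>2x$ means $d>(2-\rho)/3$. Therefore
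$$\Delta\ge\rho^2-2.07\rho+1+d(1.37-\rho)\ge\tfrac13(4\rho^2-9.58\rho+5.74)>0,$$
since $9.58^2<16\cdot5.74$. □

### 3.3 The Bids Along a Ladder

We now consider the exposed options. Fix $\theta>0$. For $0\le d<\theta/\gamma$ and $e\ge0$, define the *surplus*
$$P(d,e)=\inf_Z\ \mathbb E\,\varphi(Z,d,e)-(\theta-\gamma d),$$
where $Z$ ranges over the $(\theta,d)$-ladder variables.

A length is *short* if it is at most $\theta/50$, *medium* if it lies in $(\theta/50,\theta/4]$, and *long* if it exceeds $\theta/4$. Let
$$H(d)=\begin{cases}\min\{0.222d,\ 0.2(4.11d-\theta)\},&\theta/4<d<\theta/\gamma,\\0,&\text{otherwise.}\end{cases}$$

**Lemma 3.** *The surplus has the following properties.*

1. *If $d$ is not long, then $P(d,e)\ge0$. If $d$ and $e$ are both medium, then $P(d,e)\ge\theta/70$ and $g(\theta,d,e)\ge\theta/50$.*
2. *If $d$ is long, then $P(d,e)\ge-H(d)$.*
3. *If $d$ and $e$ are both long, then $P(d,e)\ge17.5\,H(d)H(e)/\theta$.*
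4. *If $d$ is long and $e$ is short, then $P(d,e)\ge0$.*

Thus a deficit can occur only when $d$ is long and $e$ is medium. A client that has both kinds of options also has long-long and medium-medium pairs. We show in Sect. 3.4 that their surpluses cover the deficit.

*Proof (of Lemma 3).* If $d=0$, then $Z=\theta$ and $P(d,e)=0$. Otherwise, scale so that $d=1$, and write $P=P(1,e)$. Put
$$R=\theta-1>1.3,\qquad B=R+2,\qquad T=B-1.07R=2-0.07R.$$
The length $d$ is long exactly when $R<3$. A ladder starts at $v_0=R$, and on rung $l$ we have $\theta-Z=(B-v_l)^+$. Define
$$Q(v,A)=\frac{0.3\,\big((A-1.07v)^+\big)^2}{v},$$
which is nonincreasing in $v>0$.

**Claim 1.** *Every $(\theta,1)$-ladder variable satisfies the following.*

*(a) For each real $A$, $\ \sum_l\omega_l(A-v_l)^+\le Q(R,A)$.*

*(b) For $0\le c\le T$,*
$$\sum_l\omega_l\min\{c,(B-v_l)^+\}\le\max_{0\le w\le c}\frac{w(T-w)}R+Q(B-c,B).$$

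*(c) For $R-1\le z\le\theta$, $\ \Pr[Z<z]\le1.1\ln\frac{z+1}R$.*

*Proof.* (a) Since $\sigma(\rho)\le(\rho-1.07)^+$, the bound follows by telescoping from
$$(r/v-1.07)^+(A-r)^++Q(r,A)\le Q(v,A)\qquad(r\ge v>0). \tag{5}$$
Inequality (5) is clear if its first term is zero. Otherwise, scale so that $v=1$, and put $s=r-1.07>0$ and $w=A-r>0$. Then (5) is equivalent to
$$\big((w-0.07r)^+\big)^2\le r\big((w-2s/3)^2+5s^2/9\big).$$
Let $\kappa=(0.6s-0.07)^+$, so that $w-0.07r\le(w-2s/3)+\kappa$. By Cauchy–Schwarz, it suffices to show $1+9\kappa^2/(5s^2)\le r$. This is clear if $\kappa=0$. If $\kappa>0$, AM–GM applied to $\kappa/2+\kappa/2+0.07=0.6s$ gives $\kappa^2\le0.46s^3$. Hence $1+9\kappa^2/(5s^2)\le1+s\le r$.

(b) Let $u=B-c\ge1.07R$. Let $a\in[R,u]$ be the last rung that is at most $u$, and let $r$ be the next rung. If there is no next rung, append one above $B$ with probability zero. Put $w=(B-r)^+\le c$.

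For $\rho,\rho'\ge1$ we have $(\rho-1.07)^++(\rho'-1.07)^+\le(\rho\rho'-1.07)^+$. Apply this to the rungs up to $a$, and apply (5) to the rungs after $r$. The sum is then at most
$$c\,(a/R-1.07)^++(r/a-1.07)^+w+Q(r,B).$$
This is convex in $a$, so it suffices to check the endpoints. At $a=u$ it is at most $c(T-c)/R+Q(u,B)$, by (5). At $a=R$ it equals $w(T-w)/R+Q(r,B)$, and $Q(r,B)\le Q(u,B)$.

(c) Only the rungs below $z+1$ contribute, and the bounds $\omega_l\le1.1\ln(v_l/v_{l-1})$ telescope. □

Let $0\le G\le g(\theta,1,e)$. Then $\varphi(\theta,1,e)\ge\theta-2+G$, and $\varphi(z,1,e)\ge z-2$ for all $z$. So on rung $l$, the value of $\varphi$ falls short of $\theta-2+G$ by at most $(B+G-v_l)^+$. Claim 1(a) gives
$$P\ge0.3+G-\frac{0.3\,\big((T+G)^+\big)^2}{R}. \tag{6}$$

**Property 1.** Here $\theta\ge4$. First let $e\le\theta/4$. Then
$$\frac34\cdot\frac{\theta-e}{1+e}-1\ge\frac{5\theta-16}{4\theta+16}.$$
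The right side is concave and increasing, and it equals $\theta/32$ at $\theta=4$ and $\theta=32$. Hence $g(\theta,1,e)\ge G:=\min\{1,\theta/32\}$.

Since $R\ge3$, we have $T+G\le2-0.07R+(R+1)/32\le1.915$. So (6) gives $P\ge G-0.067>0$. For $4\le\theta\le50$ we have $G-0.067\ge\theta/70$ and $G\ge\theta/50$, which proves the statement about medium lengths.

Now let $e$ be long. If $R\ge3.2$, then $(T^+)^2<R$, and (6) with $G=0$ gives $P\ge0$. The range $3\le R<3.2$ is included in the proof of Property 3.

**Property 2.** We have $H(1)=0.222$ for $R\le2$, and $H(1)=0.2(3.11-R)$ for $2\le R<3$.

If $R\le1.5$, then $\varphi\ge0$ gives $-P\le R-1.3\le0.2$.

If $2\le R<3$, then (6) gives $-P\le0.3T^2/R-0.3$. This function of $R$ is convex. It is below 0.219 at $R=2$ and below 0.021 at $R=3$, so it is at most $0.2(3.11-R)$.

If $1.5\le R\le2$, use $\varphi(z,1,e)\ge(z-2)^+$ and Claim 1(b) with $c=R-1$. The maximum in that claim exceeds
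$$c(T-c)/R=4.07-1.07R-3/R$$
by $((c-T/2)^+)^2/R\le0.003$. By convexity, $Q(3,B)=0.1(R-1.21)^2\le0.0085+0.108(R-1.5)$ on this interval. Therefore
$$-P\le3.6195-0.962R-3/R\le3.6195-2\sqrt{2.886}<0.222.$$

**Property 3.** We prove the inequality for all $1.3<R\le3.2$ and all long $e$. Let $h=H(1)\le0.222$, and note that $h=0$ if $R\ge3$. Put
$$c=R-\min\{\gamma e,\theta\},\qquad c_0=R-\gamma\theta/4=0.425R-0.575,$$
so that $-1\le c\le c_0$. For $z\le\theta$,
$$\varphi(z,1,e)\ge\max\big\{z-2,\ \min\{z-1,\,R-1-c\}\big\}. \tag{7}$$
If $H(e)>0$, then $e=\theta/4+(c_0-c)/\gamma$ and $H(e)\le0.2(4.11e-\theta)$. So in all cases
$$17.5\,hH(e)/\theta\le L(c):=h\big(0.0963+6.26(c_0-c)/\theta\big). \tag{8}$$

*Case $c\ge0$.* By (7), the shortfall from $\theta-2$ on rung $l$ is at most
$$\min\{c,(B-v_l)^+\}+(B-1-c-v_l)^+.$$
Since $c\le c_0\le T/2$, Claim 1(a) and (b) give
$$P\ge0.3-J(c)/R-Q_0, \tag{9}$$
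where $J(c)=c(T-c)+0.3(T-1-c)^2$ and $Q_0=Q(B-c_0,B)$. We show that the right side of (9) is at least $L(c)$ on all of $[0,c_0]$.

At $c=c_0$, expanding $J$ and applying AM–GM gives
$$0.3-J(c_0)/R\ge0.1368R+0.7364/R-0.6113>0.023.$$
For $R\le3.2$,
$$Q_0\le\frac{0.3\cdot0.385^2\,\big((R-1.96)^+\big)^2}{0.575R+2.575}\le0.013(R-1.96)^+.$$
The sum $0.013(R-1.96)^++0.0963h$ is largest at $R=2$, where it is below 0.022. This proves the bound at $c_0$.

It remains to compare slopes. For $c\le c_0$,
$$\frac{J'(c)}R=\frac{1.4-0.028R-1.4c}R\ge\frac{2.205-0.623R}R\ge\frac{1.252(3.11-R)^+}{R+1}\ge\frac{6.26h}\theta.$$
The middle inequality holds because $2.205-0.623R>0$ and the quadratic $0.629R^2-2.312R+2.205$ has negative discriminant. Thus, as $c$ decreases, the right side of (9) grows at least as fast as $L(c)$.

*Case $c<0$.* By (7), the shortfall from $R-1-c$ is zero when $Z=\theta$, and is at most $(B-1-c-v_l)^+$ on rung $l$. Claim 1(a) gives
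$$P\ge\Psi(c):=0.3-c-0.3(T-1-c)^2/R.$$
Since $T<2$ and $R>1.3$, the function $\Psi$ is concave and decreasing on $[-1,0]$, with $\Psi(0)>0.069$ and $\Psi(-1)>0.376$. This settles the case $hH(e)=0$. So assume $R<3$ and $e=(R-c)/\gamma$.

Let $c_1=R-\gamma\theta/3\in(-1,0)$. The value $\Psi(c_1)$ is concave as a function of $R$. It exceeds 0.32 at $R=1.3$ and exceeds 0.29 at $R=3$. Hence $\Psi(c_1)>0.29$.

On $[-1,c_1]$, the required bound is at most $17.5\cdot0.222^2\,e/\theta$. This is linear in $c$, is below 0.376 at $c=-1$, and is below 0.29 at $c=c_1$. By concavity, it is at most $\Psi(c)$.

On $[c_1,0]$ we use (8). We have $L(c_1)<0.29$. If $c_0\ge0$, the previous case gives $L(0)\le0.3-J(0)/R=\Psi(0)$. If $c_0<0$, then $L(0)<0.022<\Psi(0)$. By concavity, $L\le\Psi$ on this interval.

**Property 4.** If $R\ge1.9$, then
$$\frac{\theta-e}{1+e}\ge\frac{0.98\,\theta}{1+0.02\,\theta}>\frac83,$$
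so $g(\theta,1,e)=1$. By (6), $P\ge1.3-0.3\cdot2.867^2/1.9>0$.

Let $R<1.9$, so that $e\le0.058$. For $0\le w\le R-1$, we have $g(2+w,1,e)\ge\min\{10w,\ 0.37+0.7w\}$. Hence
$$\varphi(2+w,1,e)\ge1.7w+9.25\min\{w,0.04\}.$$
By Claim 1(c), $\Pr[Z\ge2+w]\ge\Gamma(w):=1-1.1\ln\frac{3+w}R$. As $\Gamma$ is convex,
$$\mathbb E\,\varphi(Z,1,e)\ge9.25\int_0^{0.04}\!\Gamma+1.7\int_0^{R-1}\!\Gamma\ \ge\ 0.37\,\Gamma(0.02)+1.7(R-1)\,\Gamma\Big(\frac{R-1}2\Big).$$
Let $\nu=R-1.3=\theta-\gamma\in(0,0.6)$. The inequalities $u-u^2/2\le\ln(1+u)\le u$ for $u\ge0$ give
$$\Gamma(0.02)\ge0.072+0.846\nu-0.326\nu^2,\qquad \Gamma\Big(\frac{R-1}2\Big)\ge0.026+0.671\nu-0.326\nu^2.$$
Substituting and subtracting $\nu$, we obtain
$$P\ge0.0399-0.301\nu+0.853\nu^2-0.555\nu^3.$$
For $\nu\le0.4$, this is at least $0.0399-0.301\nu+0.631\nu^2$, which has negative discriminant. For $0.4\le\nu\le0.6$, it is at least $0.0399-0.301\nu+0.52\nu^2$, which is positive at 0.4 and increasing afterwards. This completes the proof of Lemma 3. □

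### 3.4 Bound the Cost of the Output

We first combine the options of one client.

**Lemma 4.** *For each $j\in\mathcal C$,*
$$D_j+\sum_{l\le m}b_j(z_{jl},d_{s_lj})\ \le\ \gamma\,\mathbb EX_j+\sum_{i\in\mathcal F}\lambda_{ij}\,\mathbb E\,b_j(Z_{ij},d_{ij}).$$

*Proof.* For options $i,i'$ of lengths $d,e$, let
$$\Pi(i,i')=\mathbb E\,\varphi(Z_{ij},d,e)+\gamma d-\alpha(d).$$
The right side of the lemma minus its left side equals $\sum_{i,i'}\lambda_{ij}\lambda_{i'j}\Pi(i,i')$, where both indices range over all options. We show that this sum is nonnegative. There are three kinds of options $i$.

- If $i$ is not active, then $\alpha(d)\le\gamma d$ by Lemma 1. So $\Pi(i,i')\ge0$. In particular, we may assume $\theta>0$.
- If $i$ is secure, put $\rho=\frac{\theta-d}{x+d}$. Then $\mathbb E\,\varphi(Z_{ij},d,e)\ge\sigma(\rho)\big(\theta-2d+g(\theta,d,e)\big)$. Lemmas 1 and 2 give
$$\Pi(i,i')\ge\sigma(\rho)\,g(\theta,d,e)\ge0. \tag{10}$$
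- If $i$ is exposed, then $\mathbb E\,\varphi(Z_{ij},d,e)\ge\max\{0,\ \theta-\gamma d+P(d,e)\}$, because $\varphi$ is nondecreasing in the level. The two bounds of Lemma 1 give
$$\Pi(i,i')\ge P(d,e),\qquad \Pi(i,i')\ge\min\{0,\ P(d,e)+x-g(\theta,x,d)\}. \tag{11}$$

*Case $x\ge\theta/8$.* We show that every $\Pi(i,i')$ is nonnegative. By (11) and Lemma 3, it suffices to show $x-g(\theta,x,d)\ge H(d)$ for $\theta/4<d<\theta/\gamma$.

If $d\le5\theta/16$, then $H(d)<0.057\theta$. Also $\frac{\theta-d}{x+d}\le2$, so $x-g(\theta,x,d)\ge x/2\ge\theta/16$.

If $d>5\theta/16$, then $H(d)\le0.222\theta/\gamma<0.1\theta$. Also $\frac{\theta-d}{x+d}\le\frac{11}7$, so $x-g(\theta,x,d)\ge23x/28>0.1\theta$.

*Case $x<\theta/8$.* Let $h_i=H(d_{ij})$ if $i$ is exposed, and $h_i=0$ otherwise. Let $\chi_i=1$ if $d_{ij}$ is medium, and $\chi_i=0$ otherwise. We claim that
$$\Pi(i,i')\ge\frac{17.5}\theta h_ih_{i'}-h_i\chi_{i'}+\frac\theta{70}\chi_i\chi_{i'}. \tag{12}$$

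If $i$ is not active, the right side is zero. If $i$ is exposed, (12) follows from (11) and Lemma 3, using $0\le h_{i'}\le H(e)$. If $i$ is secure, the right side is zero unless both lengths are medium. In that case $\rho>2$, so $\sigma(\rho)>0.76$. Then (10) and Property 1 give $\Pi(i,i')\ge0.76\,\theta/50>\theta/70$.

Let $\bar h=\sum_i\lambda_{ij}h_i$ and $\bar\chi=\sum_i\lambda_{ij}\chi_i$. Averaging (12) gives
$$\sum_{i,i'}\lambda_{ij}\lambda_{i'j}\Pi(i,i')\ \ge\ \frac{17.5}\theta\bar h^2-\bar h\bar\chi+\frac\theta{70}\bar\chi^2\ =\ \frac{(35\bar h-\theta\bar\chi)^2}{70\,\theta}\ \ge\ 0.\qquad\square$$

*Proof (of Theorem 1).* For each facility $i$, the moment $K_i$ is common to all clients. Since bids are nonnegative and $\lambda_{ij}\le y_i$, inequality (3) gives
$$\sum_j\lambda_{ij}\,\mathbb E\,b_j(Z_{ij},d_{ij})\le y_i(f_i+q_i).$$
Summing Lemma 4 over the clients and using (2), we obtain
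$$\sum_jD_j+\sum_{i\in\mathcal S}(f_i+q_i)\le\gamma C^*+F^*+\sum_iy_iq_i.$$
Proposition 1 cancels the prices and leaves
$$\sum_{i\in\mathcal S}f_i+\sum_jD_j\le F^*+2.3\,C^*+\epsilon U.$$

The right side is smaller than $3U$. Hence every $D_j$ is smaller than $3U$, and so $D_j=\min\{\operatorname{dist}(j,\mathcal S),p(j)\}$. The left side is therefore $\Phi(\mathcal S)$.

If $LP>0$, then $U=LP$, and this is the claimed bound. If $LP=0$, then $\Phi(\mathcal S)<U$, which forces $\Phi(\mathcal S)=0$ by the choice of $U$. Feasibility and the running time were shown in Proposition 1. □

Since $LP$ is at most the cost of an optimal solution, Algorithm 1 is a $(2.3+\epsilon)$-approximation. Taking zero opening costs and the partition matroid of the color budgets proves Theorem 2.

## References

1. Bertsekas, D.P.: The auction algorithm: a distributed relaxation method for the assignment problem. Ann. Oper. Res. **14**, 105–123 (1988)
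2. Buhai, R.-D., Cohen-Addad, V., Fleischmann, H., Gupta, A., Jubés Monforte, A., Pittu, M.R., Stouras, M., Svensson, O., Vogl, L.: A better-than-2 approximation for k-median part I: the power of general bids. arXiv:2610.18144 (2026)
3. Byrka, J., Guo, Y., Hu, Y., Li, S., Wan, C., Wang, Z.: k-clustering via iterative randomized rounding. arXiv:2604.06046 (2026)
4. Chakrabarti, A., Kale, S.: Submodular maximization meets streaming: matchings, matroids, and more. Math. Program. **154**, 225–247 (2015)
5. Charikar, M., Khuller, S., Mount, D.M., Narasimhan, G.: Algorithms for facility location problems with outliers. In: SODA, pp. 642–651 (2001)
6. Cohen-Addad, V., Grandoni, F., Lee, E., Schwiegelshohn, C., Svensson, O.: A (2+ε)-approximation algorithm for metric k-median. In: STOC (2025). arXiv:2503.10972
7. Friggstad, Z., Zhang, Y.: Tight analysis of a multiple-swap heuristic for budgeted red-blue median. In: ICALP, pp. 75:1–75:13 (2016)
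8. Fu, H., Kleinberg, R., Lavi, R.: Conditional equilibrium outcomes via ascending price processes with applications to combinatorial auctions with item bidding. In: EC (2012)
9. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
10. Hajiaghayi, M., Khandekar, R., Kortsarz, G.: Local search algorithms for the red-blue median problem. Algorithmica **63**(4), 795–814 (2012)
11. Inamdar, T.: A (1−1/e−ε) FPT approximation for submodular maximization over matroid intersections, and applications. arXiv:2612.42921 (2027)
12. Jain, K., Mahdian, M., Markakis, E., Saberi, A., Vazirani, V.V.: Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. J. ACM **50**(6), 795–824 (2003)
13. Krishnaswamy, R., Kumar, A., Nagarajan, V., Sabharwal, Y., Saha, B.: The matroid median problem. In: SODA, pp. 1117–1130 (2011)
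14. Krishnaswamy, R., Li, S., Sandeep, S.: Constant approximation for k-median and k-means with outliers via iterative rounding. In: STOC, pp. 646–659 (2018)
15. OpenAI: The approximation threshold for metric k-median. Preprint, github.com/openai/math (2026)
16. Swamy, C.: Improved approximation algorithms for matroid and knapsack median problems and applications. ACM Trans. Algorithms **12**(4), 49:1–49:22 (2016)
17. Zhang, Z., Guo, Y., Huang, J.: An improved approximation algorithm for the prize-collecting red-blue median problem. In: TAMC 2020, LNCS 12337, pp. 94–106 (2020)
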